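\documentclass[11pt]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\renewcommand{\phi}{\varphi}
\newenvironment{proof}{\noindent{\em Proof.}}{\hfill$\boxtimes$\par\medskip}
\newenvironment{claimproof}{\noindent{\em Proof of Claim.}}{\hfill$\boxtimes$\par\medskip}

\newcommand{\K}{{\sf K}}
\newcommand{\R}{{\sf R}}
\newcommand{\D}{{\sf D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\se}{\mathit{se}}
\newcommand{\Ann}{\mathit{Ann}}
\newcommand{\ts}[1]{\llbracket #1\rrbracket}
\newcommand{\cl}[1]{\langle #1\rangle}

\title{Beyond De Re and De Dicto:\\ Nested Knowledge in Egocentric Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nested knowledge report with nonrigid names has many readings. For finitely many names and over the class of all epistemic models with extensions, the paper determines which sets of readings can be expressed using finitely many isomorphism-invariant egocentric modalities. These are exactly the sets on which a syntactic parameter, the span, is bounded. In particular, no finite set of such modalities expresses all levels of ``I know of Ann that she knows that I know that she knows \dots''. The last statement also holds over finite models.
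\end{abstract}

\section{Introduction}

In an egocentric logic, a formula is a predicate whose subject has been left out. The idea is due to Prior~\cite{prior}. In its epistemic version, developed by Grove and Halpern~\cite{gh,grove}, the subject is supplied together with a possible world, as in $w,a\Vdash\text{``is a logician''}$.

Naumov and Ovchinnikova~\cite{no} use this setting to handle nonrigid names without variables. In their language, the statement
$$w,a\Vdash \R_{\Ann}\,\text{``is a logician''}$$
says that the person called Ann {\em in world $w$} is a logician in every world that agent $a$ considers possible. This is de re knowledge. If $\R$ is replaced by the de dicto modality $\D$, then the name is looked up anew in each of those worlds. They prove that neither modality is definable through the other. Thus, the two readings call for two modalities. This paper asks how many modalities are needed once knowledge is nested.

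Suppose that an agent says:
\begin{center}
I know that Ann knows that I know that Ann knows that I am a logician.
\end{center}
To evaluate this report, one follows chains of worlds $w_0,w_1,w_2,w_3,w_4$. Each occurrence of the name can be looked up in any world visited by that point. Let us write $\Ann^j$ for the bearer of the name in world $w_j$, and $\se$ for the speaker. A {\em reading} of the report lists its five subjects. Here are three readings:
\begin{align}
&(\se,\Ann^1,\se,\Ann^3,\se),\label{first}\\
&(\se,\Ann^0,\se,\Ann^2,\se),\label{second}\\
&(\se,\Ann^0,\se,\Ann^0,\se).\label{third}
\end{align}
Reading~\eqref{first} is obtained by applying the operator $(\se,\Ann^1,\se)$ twice. Longer reports of the same kind need only further applications of it. The same is true of reading~\eqref{second} and the operator $(\se,\Ann^0,\se)$.

Reading~\eqref{third} describes a finite level of mutual knowledge between two particular people. It does not split in this way, because both people have to be remembered all along the chain, while an egocentric formula has only one subject. Of course, one can add a modality for reading~\eqref{third}, another for the next level, and so on. Could finitely many well-chosen modalities replace this infinite list? More generally, {\em which sets of readings can be expressed in an egocentric language with finitely many modalities?}

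We answer this question for a very liberal notion of modality. A modality may have any finite number of arguments. It need not be first-order definable, monotone, local, or computable. It only has to respect isomorphisms. The set of names is assumed to be finite.

The answer depends on the {\em span} of a reading: the largest number of times that the knower changes within a stretch where at least two agents have to be remembered. We establish three results. First, all readings whose span is below a given bound are compositions of finitely many readings (Theorem~\ref{definability}). Second, no finite set of modalities expresses all levels of reading~\eqref{third}, even with one name and over finite models (Theorem~\ref{finite}). The third result is the main one: over the class of all models, {\em every} set of readings with unbounded span is beyond {\em every} finite set of modalities (Theorem~\ref{unbounded}). Hence, over that class, if finitely many modalities express a set of readings at all, then finitely many readings express it by composition alone (Theorem~\ref{main}). In Section~\ref{conventions}, we apply this to the conventions that look each name up a fixed number of steps back. De dicto and de re turn out to be the only ones that finitely many modalities can express.

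\section{Epistemic Models and Modalities}

We fix a finite nonempty set $N$ of names, a name $n_0\in N$, and a propositional variable $p$. One variable is enough for our purposes, since any other variable in a formula defining a unary modality can be replaced by $p$. The models are the epistemic models with extensions of~\cite{no}.

\begin{definition}\label{model}
A frame is a tuple $(W,\A,\{\sim_a\}_{a\in\A},\{e_w\}_{w\in W})$, where
\begin{enumerate}
\item $W$ is a set of worlds and $\A$ is a set of agents,
\item each $\sim_a$ is an equivalence relation on $W$,
\item each $e_w$ is a function from $N$ to $\A$.
\end{enumerate}
A state is an element of $W\times\A$. A model is a frame together with a set of states $\pi(p)$.
\end{definition}

An isomorphism of frames is a pair of bijections, one on worlds and one on agents, that carries the relations $\sim$ and the functions $e$ of one frame to those of the other. An automorphism of a model is an automorphism of its frame that maps $\pi(p)$ onto itself. By the {\em orbits} of a model we mean the orbits of its automorphism group on states.

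\begin{definition}\label{modality}
An $m$-ary modality $\sf M$ assigns to each frame $F$ an $m$-ary operation ${\sf M}^F$ on sets of states of $F$ so that
$$f\big({\sf M}^F(X_1,\dots,X_m)\big)={\sf M}^{F'}\big(f(X_1),\dots,f(X_m)\big)$$
for each isomorphism $f$ from $F$ to $F'$.
\end{definition}

For example, common knowledge among the named agents, knowing who has a given property, and ``most agents who are $\phi$ are $\psi$'' all fit this definition.

\section{Syntax and Semantics}

Formulae are given by the grammar
$$\phi:=p\;|\;\neg\phi\;|\;\phi\vee\phi\;|\;{\sf M}(\phi,\dots,\phi),$$
where $\sf M$ is a modality. In a model with frame $F$, the truth set $\ts{\phi}$ is computed from $\ts{p}=\pi(p)$ using complement, union, and the operations ${\sf M}^F$. We write $s\Vdash\phi$ if state $s$ belongs to $\ts{\phi}$. Two formulae are {\em semantically equivalent} if their truth sets agree in every model.

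A {\em term} is either the symbol $\se$ or an expression $n^j$, where $n\in N$ and $j\ge 0$. The {\em level} of $\se$ is $-1$, and the level of $n^j$ is $j$.

\begin{definition}\label{reading}
A reading of depth $d\ge 0$ is a sequence of terms $\rho=(t_0,\dots,t_d)$ in which each term $t_i$ has level at most $i$.
\end{definition}

Each reading $\rho$ gives a unary modality $[\rho]$. Informally, $[\rho]\phi$ says that $t_0$ knows that \dots\ $t_{d-1}$ knows that $t_d$ has property $\phi$.

\begin{definition}\label{sat}
Let $\rho=(t_0,\dots,t_d)$ be a reading and $(w,a)$ be a state. Along a sequence of worlds $w_0,\dots,w_d$ with $w_0=w$, terms have the values $|\se|=a$ and $|n^j|=e_{w_j}(n)$.
\begin{enumerate}
\item The sequence is a $\rho$-path from $(w,a)$ if $w_i\sim_{|t_i|}w_{i+1}$ for each $i<d$. The end of this path is the state $(w_d,|t_d|)$.
\item $w,a\Vdash[\rho]\phi$ if $\phi$ holds at the end of every $\rho$-path from $(w,a)$.
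\end{enumerate}
\end{definition}

The modalities $@_n$, $\R_n$, and $\D_n$ of~\cite{no} come from the readings $(n^0)$, $(\se,n^0)$, and $(\se,n^1)$, respectively. Knowledge about oneself, $\K$, comes from $(\se,\se)$. For $k\ge 1$, we denote by
$$\mu_k=(\se,n_0^0,\se,n_0^0,\dots,\se,n_0^0,\se)$$
the mutual knowledge reading of depth $2k$. Thus, reading~\eqref{third} is $\mu_2$.

\begin{definition}\label{expressible}
A set $\Sigma$ of readings is finitely expressible over a class of models if there is a finite set of modalities with the following property: for each $\rho\in\Sigma$, some formula using only these modalities has the same truth set as $[\rho]p$ in every model of the class. If no class is mentioned, the class of all models is meant.
\end{definition}

\section{Span of a Reading}

Consider a reading $(t_0,\dots,t_d)$. Its {\em positions} are the integers $j$ such that $0<j<d$. The terms {\em carried} through position $j$ form the set
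$$C_j=\{t_i\mid i\ge j\text{ and the level of $t_i$ is less than }j\}.$$
Their values are fixed before a path arrives at world $w_j$ and are still needed after it arrives.

\begin{definition}\label{span}
A position $j$ is crowded if $|C_j|\ge 2$. It is a switch if $t_{j-1}\neq t_j$. The span of a reading is the largest number of switches in an interval consisting of crowded positions. It is $0$ if no position is crowded.
\end{definition}

In readings \eqref{first}, \eqref{second}, and \eqref{third}, all three positions are switches. No position of \eqref{first} is crowded, so its span is $0$. In \eqref{second}, positions $1$ and $3$ are crowded but position $2$ is not, so the span is $1$. In \eqref{third}, all positions are crowded and the span is $3$. In general, the span of $\mu_k$ is $2k-1$.

\section{Scope and Finite Expressibility in Logic Literature}

Grove~\cite{grove} points out the ambiguity of nested reports using the example of a broken robot that needs to know whether a maintenance robot knows that it needs help. Wang and Seligman~\cite{ws} formalise four readings of this example with assignment operators; see also~\cite{wws}. Their fourth reading, seen from the broken robot's standpoint, is $\mu_1$. In their notation, $[\mu_1]p$ is $[y:=n_0]\K_x\K_y P(x)$, and every formula $[\rho]p$ has a similar translation with one free variable. They show that assignments cannot be eliminated from their language. This result, like those of~\cite{no}, compares specific operators. So does Yanovich's hierarchy for the related operators ``now'' and ``then''~\cite{yanovich}. By Theorem~\ref{finite}, no choice of finitely many egocentric modalities can match the assignment formulae with one free variable.

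The search for finite sets of connectives is a classical theme of temporal logic, going back to Kamp~\cite{kamp} and Gabbay~\cite{gabbay}. A negative result of this kind is Rabinovich and Maoz's theorem that CTL$^*$ has no finite basis~\cite{rm}. Closer to our notion of modality is the work of Dawar and Hella~\cite{dh}, who rule out every finite set of generalised quantifiers as a way of extending fixed-point logic to polynomial time. Lemma~\ref{pigeonhole} below combines their idea of using structures with few types with the truth set algebra technique of Knight, Naumov, Shi, and Suntharraj~\cite{tsa}.

Our main task is to build sufficiently symmetric models for an arbitrary reading. For this we use existential-positively closed structures. The arguments in Lemmas~\ref{closed}--\ref{orbits} are adapted from positive model theory~\cite{by} and from its use by Bodirsky, Hils, and Martin to obtain $\omega$-categorical templates~\cite{bhm}. The new ingredient is a family of classes of frames that can be glued along states using an amount of information independent of the span (Lemmas~\ref{count} and~\ref{gluing}). We are not aware of an earlier characterisation of the finitely expressible sets of readings.

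\section{Technical Results}

We begin with the positive result. We then treat mutual knowledge, for which explicit finite models are available, and finally the general case.

\subsection{Definability of Readings of Bounded Span}

\begin{lemma}\label{cut}
If some position of a reading $\rho$ is not crowded, then there are readings $\rho'$ and $\rho''$ of smaller depth and no larger span such that $[\rho]\phi$ and $[\rho'][\rho'']\phi$ are semantically equivalent for each formula $\phi$.
\end{lemma}
\begin{proof}
Let $\rho=(t_0,\dots,t_d)$ and $|C_j|\le 1$. Let $t$ be the element of $C_j$, or $n_0^j$ if $C_j$ is empty. Put $\rho'=(t_0,\dots,t_{j-1},t)$. Obtain $\rho''$ from $(t_j,\dots,t_d)$ by renaming the element of $C_j$, if any, to $\se$ and every other term $n^i$ to $n^{i-j}$.

By Definition~\ref{sat}, a sequence $w_0,\dots,w_d$ is a $\rho$-path from a state $s$ iff $w_0,\dots,w_j$ is a $\rho'$-path from $s$ and $w_j,\dots,w_d$ is a $\rho''$-path from the end of that path. The $\rho$-path and the $\rho''$-path then have the same end. This proves the equivalence. The renaming is injective, and each position of $\rho'$ or $\rho''$ is crowded, or is a switch, exactly when the corresponding position of $\rho$ is. Hence, the span does not grow.
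\end{proof}

\begin{lemma}\label{shorten}
A reading with at most $b$ switches gives the same modality as some reading of depth at most $2b+3$.
\end{lemma}
\begin{proof}
Such a reading has at most $b+2$ distinct terms. If its depth exceeds $2b+3$, then it has more than $2b+2$ positions. Thus, some position $j$ is neither a switch nor the level of a term of the reading. In Definition~\ref{sat}, world $w_j$ then occurs only in the condition $w_{j-1}\sim_x w_j\sim_x w_{j+1}$, where $x=|t_{j-1}|=|t_j|$. Such a world exists iff $w_{j-1}\sim_x w_{j+1}$. Hence, the modality is unchanged if we delete the entry $t_j$ and decrease by one all levels above $j$. The number of switches is also unchanged, so this step can be repeated.
\end{proof}

Repeated use of Lemma~\ref{cut} breaks a reading of span at most $b$ into readings of span at most $b$ all of whose positions are crowded. Each of them has at most $b$ switches, so Lemma~\ref{shorten} applies. Since $N$ is finite, there are finitely many readings of each depth. This gives our first theorem.

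\begin{theorem}[definability]\label{definability}
If a reading $\rho$ has span at most $b$, then $[\rho]p$ is semantically equivalent to a formula $[\rho_1]\dots[\rho_m]p$ in which each $\rho_i$ has depth at most $2b+3$. Hence, every set of readings of bounded span is finitely expressible.
\end{theorem}

\subsection{Undefinability of Mutual Knowledge over Finite Models}

For each odd prime $q$, define a model $Q_q$ as follows. Both the worlds and the agents are the residues modulo $q$. Let $e_w(n)=w$ for each name $n$, and let
$$w\sim_a u\quad\text{iff}\quad u=w\text{ or }u=2a-w.$$
In other words, agent $a$ confuses each world with its mirror image in the point $a$. The {\em difference} of a state $(w,a)$ is the residue $a-w$. Let $\pi(p)$ consist of the states whose difference is a square modulo $q$, zero included.

For $\alpha\ne0$, the map $y\mapsto\alpha y+\beta$, applied to worlds and agents at once, is an automorphism of the frame. If $\alpha$ is a square, then it is an automorphism of the model. Thus, $Q_q$ has at most three orbits: the difference can be zero, a nonzero square, or a nonsquare.

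Let $\Delta(\rho)$ be the set of differences of the ends of $\rho$-paths from the state $(0,1)$. This set is nonempty because the constant sequence is a $\rho$-path.

\begin{lemma}\label{scaling}
The differences of the ends of $\rho$-paths from a state with difference $\delta$ form the set $\delta\cdot\Delta(\rho)$.
\end{lemma}
\begin{proof}
Let the state be $(w,w+\delta)$. If $\delta\neq0$, apply the frame automorphism $y\mapsto\delta y+w$. If $\delta=0$, then every world of the path and the value of every term equal $w$.
\end{proof}

\begin{lemma}\label{odd}
$\Delta(\mu_k)=\{1-2i\mid -k\le i\le k\}$.
\end{lemma}
\begin{proof}
Along a path from $(0,1)$, the terms $\se$ and $n_0^0$ have values $1$ and $0$. A step of agent $1$ leads from the worlds $2i$ with $-j\le i\le j$ to exactly the worlds $2i$ with $-j\le i\le j+1$. A step of agent $0$ leads from these to exactly the worlds $2i$ with $-j-1\le i\le j+1$. By induction, the ends of $\mu_k$-paths are the states $(2i,1)$ with $-k\le i\le k$.
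\end{proof}

One of these models already shows that the language of~\cite{no} misses the first level of mutual knowledge. The proof uses the same four truth sets as the main proofs of that paper.

\begin{theorem}[undefinability]\label{first level}
Formula $[\mu_1]p$ is not semantically equivalent to any formula whose modalities come from readings of depth at most one, such as $\R_n$, $\D_n$, $@_n$, and $\K$.
\end{theorem}
\begin{proof}
Consider the model $Q_{17}$ and a reading $\sigma$ of depth at most one. A $\sigma$-path from $(0,1)$ ends in one of the states $(0,0)$, $(0,1)$, $(2,0)$, $(2,1)$, $(2,2)$. Hence, $\Delta(\sigma)\subseteq\{0,1,-1,-2\}$, and all these residues are squares modulo $17$. By Lemma~\ref{scaling}, the truth set of $[\sigma]p$ is $\ts{\top}$ if $\Delta(\sigma)=\{0\}$ and is $\ts{p}$ otherwise. The truth set of $[\sigma]\neg p$ is $\ts{\bot}$ if $0\in\Delta(\sigma)$ and is $\ts{\neg p}$ otherwise. Also, $[\sigma]$ fixes $\ts{\top}$ and $\ts{\bot}$. By induction, every formula in question has one of these four truth sets.

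None of the four sets separates the states $(0,0)$ and $(0,1)$. By Lemmas~\ref{scaling} and~\ref{odd}, formula $[\mu_1]p$ does, because $3$ is not a square modulo $17$.
\end{proof}

If the modalities are unknown, we cannot compute the algebra of truth sets. In a model with few orbits, however, there are few possibilities for this algebra.

\begin{lemma}\label{pigeonhole}
Let $\Sigma$ be a set of readings, $\mathcal C$ a class of models, and $c$ an integer. Suppose that for each finite $\Sigma_0\subseteq\Sigma$ there is a model in $\mathcal C$ with at most $c$ orbits and a state $s$ such that $s\Vdash[\sigma]p$ for all $\sigma\in\Sigma_0$ and $s\nVdash[\rho]p$ for some $\rho\in\Sigma$. Then $\Sigma$ is not finitely expressible over $\mathcal C$.
\end{lemma}
\begin{proof}
Recursively choose models $M_j\in\mathcal C$ with at most $c$ orbits, states $s_j$, and readings $\rho_j\in\Sigma$ such that
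\begin{equation}\label{separate}
s_j\nVdash[\rho_j]p\quad\text{and}\quad s_j\Vdash[\rho_i]p\ \text{ for all }i<j.
\end{equation}
Fix any finite set of modalities. By Definition~\ref{modality}, each of them maps unions of orbits to unions of orbits. Number the orbits of $M_j$, starting with that of $s_j$. Record the number of orbits, the orbits that make up $\pi(p)$, and the table of each modality on unions of orbits. Only finitely many records are possible, so there are $i<j$ with the same record. By structural induction, the truth set of each formula using only the fixed modalities consists of orbits with the same numbers in $M_i$ and in $M_j$. Thus, no such formula separates $s_i$ from $s_j$. By~\eqref{separate}, formula $[\rho_i]p$ does.
\end{proof}

\begin{theorem}[undefinability]\label{finite}
The set $\{\mu_k\mid k\ge1\}$ is not finitely expressible over the class of finite models.
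\end{theorem}
\begin{proof}
Given $k$, use Dirichlet's theorem to choose a prime $q$ congruent to $1$ modulo $4\cdot(2k+1)!$. Then $-1$ is a square modulo $q$. By quadratic reciprocity, so is every odd prime up to $2k+1$. By Lemma~\ref{odd}, the formulae $[\mu_1]p,\dots,[\mu_k]p$ hold at the state $(0,1)$ of $Q_q$. On the other hand, $\Delta(\mu_q)$ contains all residues, so $[\mu_q]p$ fails at this state. Apply Lemma~\ref{pigeonhole} with $c=3$.
\end{proof}

\subsection{Undefinability of Readings of Unbounded Span}

For an arbitrary reading of large span, we need a model with few orbits in which this reading reaches a counterexample to $p$, while no short reading does. We start with a frame that consists of a single path. We then glue copies of frames together along states until few orbits remain. The difficulty is that gluing may create shortcuts. To rule them out, we give worlds heights.

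\subsubsection*{Marked frames}

A {\em marked frame} is a countable frame with at least one world, together with a set of states called {\em roots}, a set of worlds called {\em goals}, and a {\em height} function $h:W\to\Z$. We take $W$ and $\A$ to be disjoint and use the same letter for a marked frame and for its set $W\cup\A$ of elements. The height of a state is the height of its world. When convenient, we treat a state $(w,x)$ as the set $\{w,x\}$.

A set $X$ of elements is {\em stable} if
\begin{enumerate}
\item $e_w(n)\in X$ for each world $w\in X$ and each name $n$,
\item $u\in X$ whenever $w,x\in X$ and $w\sim_x u$.
\end{enumerate}
Let $\cl{X}$ be the least stable set containing $X$. We write $\cl{w,X}$ for $\cl{\{w\}\cup X}$, and similarly in other cases. For any reading $\rho$, the worlds of a $\rho$-path from a state $s$ and the values of the terms along it lie in $\cl{s}$. A state $s$ is {\em hopeful} if $\cl{s}$ contains a goal.

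Until Lemma~\ref{symmetric model}, we fix an integer $k\ge1$.

\begin{definition}\label{good}
A marked frame is good if, for all worlds $u,w$, agents $x$, and roots $r$,
\begin{enumerate}
\item[\rm(G1)] if $u\sim_x w$, then $|h(u)-h(w)|\le1$,
\item[\rm(G2)] if $w\in\cl{u}$ and $u\in\cl{w,x}$, then $|h(u)-h(w)|\le1$,
\item[\rm(G3)] if $g\in\cl{r}$ is a goal, then $h(g)-h(r)=k$,
\item[\rm(G4)] if $s\subseteq\cl{r}$ is a hopeful state, then $h(s)-h(r)\in\{0,k\}$.
\end{enumerate}
\end{definition}

Conditions (G1) and (G3) keep goals far from roots. Condition (G4) says that, partway up, remembering one agent is not enough to reach a goal. Condition (G2) is needed to make the others survive gluing.

\begin{lemma}\label{path}
For each reading $\rho$ of span $k$, there is a good marked frame with a $\rho$-path from a root to a state $(u,x)$ such that $u\sim_x g$ for a goal $g$.
\end{lemma}
\begin{proof}
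Let $\rho=(t_0,\dots,t_d)$. The worlds are $0,\dots,d+1$, the agents are all terms of level at most $d+1$, and $e_j(n)=n^j$. For each $i\le d$, join $i$ and $i+1$ by an edge labelled $t_i$. Let $i\sim_x j$ if all edges between $i$ and $j$ are labelled $x$. The only root is $(0,\se)$ and the only goal is $d+1$. Then $0,\dots,d$ is the required path.

Choose switches $j_1<\dots<j_k$ such that all positions from $j_1$ to $j_k$ are crowded. Let $h(i)$ be the number of these switches that are less than $i$. Condition (G3) is immediate. If $i\sim_x j$, then no switch lies strictly between $i$ and $j$. This gives (G1).

For a state $(w,x)$, let $b$ be the least world such that $b\sim_x w$, and put
$$B=\{b,\dots,d+1\}\cup\{x\}\cup\{n^j\mid n\in N,\ b\le j\le d+1\}.$$
If $b>0$, then the label $t_{b-1}$ differs from $x$ and has level less than $b$, so it is not in $B$. Hence, $B$ is stable and $\cl{w,x}\subseteq B$.

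To prove (G2), let $w\in\cl{u}$ and $u\in\cl{w,x}$. For the state $(u,n_0^u)$, the number $b$ equals $u$, so $u\le w$. For the state $(w,x)$, we then get $b\le u\le w$. Thus, $u\sim_x w$, and (G1) applies.

To prove (G4), let $(w,x)$ be hopeful. Suppose that $j_1\le b\le j_k$. Then $b$ is crowded, so there is $i\ge b$ such that $t_i\ne x$ and the level of $t_i$ is less than $b$. Thus, $t_i\notin B$. Also $i\ge w$, because the edges between $b$ and $w$ are labelled $x$. Hence, $B\setminus\{i+1,\dots,d+1\}$ is a stable set that contains $w$ and $x$ but no goal, a contradiction. Therefore, $b>j_k$ or $b<j_1$. In the first case, $h(w)=k$. In the second, $w\le j_1$ because no switch lies strictly between $b$ and $w$, and so $h(w)=0$.
\end{proof}

An {\em atom} is an equality or a statement of one of the forms
$$u\sim_x w,\qquad e_u(n)=x,\qquad (u,x)\text{ is a root},\qquad u\text{ is a goal},\qquad h(w)-h(u)=i,$$
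where $n\in N$ and $i\in\Z$. A {\em homomorphism} of marked frames maps worlds to worlds and agents to agents and preserves true atoms. Note that it may shift all heights by a constant. An automorphism of a marked frame is a bijective homomorphism onto itself whose inverse is a homomorphism.

Suppose that two marked frames have a common world, that their common elements have the same sort in both, and that their functions $e$ and $h$ agree on common worlds. Their {\em union} has the worlds, agents, roots, and goals of both. Its relation $\sim_x$ is the least equivalence relation that contains the relation $\sim_x$ of each of the two frames to which $x$ belongs. Both inclusions into the union are homomorphisms.

\subsubsection*{Gluing along a state}

Consider a state $(v,z)$ of a good marked frame, and shift the heights so that $h(v)=0$. We call the states $(v,e_v(n_0))$ and $(v,z)$ the first and the second {\em gate}. They generate the sets $\cl{v}$ and $\cl{v,z}$. A world $u$ is {\em close} if $v\in\cl{u}$ and $u\in\cl{v,z}$. The {\em profile} of a close world $u$ records the number $h(u)$, whether $z\in\cl{u}$, and whether $u\in\cl{v}$.

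\begin{definition}\label{signature}
The signature of the state $(v,z)$ records
\begin{enumerate}
\item[\rm(S1)] which entries of the list $z,(e_v(n))_{n\in N}$ coincide and, for each entry $x$, the set $\{h(u)\mid u\sim_x v\}$,
\item[\rm(S2)] whether $z\in\cl{v}$,
\item[\rm(S3)] for each of the two gates $\gamma$, whether it is hopeful and, if so, the set of heights of the roots $r$ such that $\gamma\subseteq\cl{r}$,
\item[\rm(S4)] the set of profiles of close worlds.
\end{enumerate}
\end{definition}

\begin{lemma}\label{count}
There is an integer $c$, depending on $|N|$ but not on $k$, such that the states of good marked frames have at most $c$ signatures.
\end{lemma}
\begin{proof}
By (G1) and (G2), the heights in (S1) and (S4) belong to $\{-1,0,1\}$. By (G4), the heights in (S3) belong to $\{0,-k\}$.
\end{proof}

\begin{lemma}\label{gluing}
If states $s_1$ and $s_2$ of good marked frames $M_1$ and $M_2$ have the same signature, then there are homomorphisms $f_1,f_2$ from $M_1,M_2$ to a good marked frame such that $f_1(s_1)=f_2(s_2)$.
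\end{lemma}
\begin{proof}
By (S1), we can rename elements and shift heights so that $s_1=s_2=(v,z)$, $h(v)=0$ in both frames, and $M_1\cap M_2$ is the set
$$I=\{v,z\}\cup\{e_v(n)\mid n\in N\}.$$
It suffices to show that the union $M$ of the two frames is good. We write $\cl{X}_i$ for generated sets in $M_i$ and $\cl{X}$ for those in $M$. A set $X$ is stable in $M$ iff $X\cap M_i$ is stable in $M_i$ for $i=1,2$. The three claims below also hold with indices $1$ and $2$ exchanged.

\begin{claim}\label{pure}
Let $X\subseteq M_1$. Then $\cl{X}\cap M_1=\cl{X}_1$. If $v\notin\cl{X}_1$, then $\cl{X}=\cl{X}_1$. Otherwise, $\cl{X}\cap M_2=\cl{\gamma}_2$ for a gate $\gamma\subseteq\cl{X}_1$. A state of $M_1$ is hopeful in $M$ iff it is hopeful in $M_1$.
\end{claim}
\begin{claimproof}
If $v\notin\cl{X}_1$, then $\cl{X}_1$ contains no world of $M_2$, so it is stable in $M$. Otherwise, let $\gamma$ be the second gate if $z\in\cl{X}_1$ and the first gate if not. In the former case, both $\cl{X}_1$ and $\cl{\gamma}_2$ contain $I$. In the latter, by (S2), both meet $I$ in $I\setminus\{z\}$. Thus, the union of these two sets meets $M_1$ in $\cl{X}_1$ and $M_2$ in $\cl{\gamma}_2$. It is therefore stable and equals $\cl{X}$.

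For the last statement, let $X$ be a state. If $\cl{X}$ contains a goal of $M_1$, then so does $\cl{X}_1$. If it contains a goal of $M_2$, then $\gamma$ is hopeful in $M_2$. By (S3), $\gamma$ is hopeful in $M_1$, and hence so is $X$.
\end{claimproof}

\begin{claim}\label{mixed}
Let $w$ be a world of $M_1$ and $x$ be an agent outside $M_1$. If $v\notin\cl{w}_1$, then $\cl{w,x}=\cl{w}_1\cup\{x\}$. In all cases, $\cl{w,x}\cap M_1\subseteq\cl{w,z}_1$.
\end{claim}
\begin{claimproof}
If $v\notin\cl{w}_1$, then $\cl{w}_1\cup\{x\}$ is stable. Otherwise, $I\subseteq\cl{w,z}_1$, so $\cl{w,z}_1\cup M_2$ is stable.
\end{claimproof}

By (S4), each close world $u$ of one frame has a {\em twin} $u^*$: a close world of the other frame with the same profile. In particular, $h(u^*)=h(u)$.

\begin{claim}\label{twin}
Let $u$ be a close world of $M_2$ and let $X\subseteq M_1$.
\begin{enumerate}
\item[\rm(a)] If $u\in\cl{X}$, then $u^*\in\cl{X}_1$.
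\item[\rm(b)] $\cl{u,X}\subseteq\cl{u}_2\cup\cl{u^*,X}$ and $\cl{u,X}\cap M_1\subseteq\cl{u^*,X}_1$.
\end{enumerate}
\end{claim}
\begin{claimproof}
(a) By Claim~\ref{pure}, $u\in\cl{\gamma}_2$ for a gate $\gamma\subseteq\cl{X}_1$. Then $u^*\in\cl{\gamma}_1$. For the first gate, this follows from the equality of profiles. For the second, it holds because $u^*$ is close.

(b) Let $Y=\cl{u}_2\cup\cl{u^*,X}$. Since $u^*$ is close and has the same profile as $u$, we have $\cl{u}_2\cap I\subseteq\cl{u^*}_1$. Hence, $Y\cap M_1=\cl{u^*,X}_1$ by Claim~\ref{pure}. By the same claim, $\cl{u^*,X}\cap M_2$ is $\cl{v}_2$ or $\cl{v,z}_2$. Since $u$ is close, $\cl{v}_2\subseteq\cl{u}_2\subseteq\cl{v,z}_2$. Thus, $Y\cap M_2$ is $\cl{u}_2$ or $\cl{v,z}_2$. Therefore, $Y$ is stable, which proves both inclusions.
\end{claimproof}

We now verify the four conditions for $M$.

\medskip\noindent{\em Condition (G1).}
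Since $v$ is the only common world, the only new case, up to symmetry, is that $u\sim_x v$ in $M_1$ and $v\sim_x w$ in $M_2$. Then $x\in I$. By (S1), there is a world $w'$ with $h(w')=h(w)$ such that $v\sim_x w'$ in $M_1$. Apply (G1) in $M_1$ to $u$ and $w'$.

\medskip\noindent{\em Condition (G2).}
Let $w\in\cl{u}$ and $u\in\cl{w,x}$. By symmetry, assume that $u\in M_1$.

{\em Case I}: $w\in M_1$. By Claim~\ref{pure}, $w\in\cl{u}_1$. If $x\in M_1$, then $u\in\cl{w,x}_1$ by the same claim. If not, then $u\in\cl{w,z}_1$ by Claim~\ref{mixed}. Apply (G2) in $M_1$.

{\em Case II}: $w\notin M_1$ and $x\in M_2$. Claim~\ref{pure}, applied to $\{u\}$ and to $\{w,x\}$, gives $v\in\cl{u}_1$ and $u\in\cl{v,z}_1$. So $u$ is close in $M_1$. By Claim~\ref{twin}(a), $u^*\in\cl{w,x}_2$. By Claim~\ref{twin}(b) with $X=\varnothing$, $w\in\cl{u^*}_2$. Apply (G2) in $M_2$ to $u^*$ and $w$.

{\em Case III}: $w\notin M_1$ and $x\notin M_2$. By Claim~\ref{pure}, $w\in\cl{v,z}_2$. Since $\cl{w,x}$ contains a world of $M_1$, Claim~\ref{mixed} gives $v\in\cl{w}_2$. So $w$ is close in $M_2$. By Claim~\ref{twin}, $w^*\in\cl{u}_1$ and $u\in\cl{w^*,x}_1$. Apply (G2) in $M_1$ to $u$ and $w^*$.

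\medskip
For the remaining two conditions, assume by symmetry that $r$ is a root of $M_1$. If $v\notin\cl{r}_1$, then, by Claim~\ref{pure}, both conditions for $r$ are inherited from $M_1$. Otherwise, there is a gate $\gamma=(v,z')\subseteq\cl{r}_1$ such that $\cl{r}\cap M_2=\cl{\gamma}_2$. By (S3),
\begin{equation}\label{other root}
\text{if $\gamma$ is hopeful in $M_2$, then $M_2$ has a root $r'$ with $h(r')=h(r)$ and $\gamma\subseteq\cl{r'}_2$.}
\end{equation}

\noindent{\em Condition (G3).}
A goal of $M_1$ that lies in $\cl{r}$ lies in $\cl{r}_1$, and (G3) in $M_1$ applies. A goal of $M_2$ that lies in $\cl{r}$ lies in $\cl{\gamma}_2$. In this case, use~\eqref{other root} and apply (G3) in $M_2$ to $r'$.

\medskip\noindent{\em Condition (G4).}
Let $s=(u,y)\subseteq\cl{r}$ be hopeful.

{\em Case I}: $s\subseteq M_1$. By Claim~\ref{pure}, $s\subseteq\cl{r}_1$ and $s$ is hopeful in $M_1$. Apply (G4) in $M_1$.

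{\em Case II}: $s\subseteq M_2$. Then $s\subseteq\cl{\gamma}_2$, and $s$ is hopeful in $M_2$ by Claim~\ref{pure}. Hence, so is $\gamma$. Use~\eqref{other root} and apply (G4) in $M_2$ to $r'$ and $s$.

In the other two cases, it is enough to find a hopeful state in $\cl{r}$ that has height $h(u)$ and falls under Case~I or Case~II. If $\cl{u}$ contains a goal, then $(u,e_u(n_0))$ is such a state. Assume that $\cl{u}$ contains no goal.

{\em Case III}: $u\notin M_2$ and $y\notin M_1$. Since $s$ is hopeful, Claim~\ref{mixed} gives $v\in\cl{u}_1$. Thus, $\gamma\subseteq\cl{u,z'}$. As $y\in\cl{\gamma}_2$, it follows that $s\subseteq\cl{u,z'}$. Hence, $(u,z')$ is the required state.

{\em Case IV}: $u\notin M_1$ and $y\notin M_2$. Claim~\ref{mixed} gives $v\in\cl{u}_2$. Also, $u\in\cl{\gamma}_2\subseteq\cl{v,z}_2$. So $u$ is close in $M_2$. The state $(u^*,y)$ lies in $\cl{r}$ by Claim~\ref{twin}(a). It is hopeful by Claim~\ref{twin}(b), because $\cl{u}_2$ contains no goal. Hence, it is the required state.
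\end{proof}

\subsubsection*{From gluing to symmetry}

A {\em pattern} is an existentially quantified finite conjunction of atoms, possibly with free variables. There are countably many patterns, and homomorphisms preserve them. Membership in a set $\cl{X}$ is witnessed by finitely many atoms, and hence so is each violation of (G1)--(G4). Thus, there is a set of {\em forbidden} patterns without free variables such that a marked frame is good iff it satisfies none of them.

A sequence of homomorphisms $M_0\to M_1\to\dots$ has a direct limit, obtained by shifting heights so that the maps preserve them and identifying each element with its images. An atom holds in the limit if it holds at some stage. Any pattern true in the limit is then true at some stage. Hence, a limit of good marked frames is good.

A good marked frame $M$ is {\em closed} if each homomorphism $f$ from $M$ to a good marked frame reflects patterns: whenever a pattern holds of a tuple $f(\bar a)$, it holds of $\bar a$ in $M$. Such a homomorphism is an embedding, so we may regard it as an inclusion.

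\begin{lemma}\label{closed}
Each good marked frame has a homomorphism to a closed one.
\end{lemma}
\begin{proof}
Given a good $M$, list all pairs consisting of a pattern and a matching tuple from $M$. Starting from $M$, treat the pairs in turn. If some homomorphism from the current frame to a good one makes the pattern true of the image of the tuple, apply it. Otherwise, keep the current frame. Let $M^+$ be the limit of this sequence, and let $L$ be the limit of $M\to M^+\to M^{++}\to\dots$. Then $L$ is good.

Suppose that a homomorphism from $L$ to a good frame makes a pattern true of the image of a tuple. The tuple comes from one of $M,M^+,M^{++},\dots$. When the corresponding pair was treated, a suitable homomorphism existed, namely the one through $L$. Hence, the pattern was made true at that step and holds in $L$.
\end{proof}

A sort-preserving partial map from a marked frame to itself is {\em faithful} if its domain contains a world and each tuple from the domain satisfies the same patterns as its image. A faithful map is injective, and its inverse is faithful. A faithful map of a closed frame stays faithful in each good extension of that frame.

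\begin{lemma}\label{extension}
For each faithful map $f$ of a closed frame $M$, there is a closed frame $M'\supseteq M$ and a faithful map of $M'$ that extends $f$ and has domain $M$.
\end{lemma}
\begin{proof}
First, put $f(e_u(n))=e_{f(u)}(n)$ for each name $n$ and each world $u$ in the domain of $f$. A pattern about $e_u(n)$ can be written as a pattern about $u$, so this is a well-defined faithful extension of $f$.

Let $\hat M$ be a copy of $M$ in which each element $a$ of the domain of $f$ is renamed to $f(a)$ and all other elements are new. After a shift of heights, $M$ and $\hat M$ agree on $e$ and $h$ at their common worlds. Let $P$ be their union.

Suppose that a forbidden pattern holds in $P$. Each atom true in $P$ follows from finitely many atoms, each true in $M$ or in $\hat M$. Indeed, an instance of $\sim_x$ unfolds into a chain of steps, and a height difference can be computed through a common world. Collect such atoms for a tuple witnessing the forbidden pattern. Those from $\hat M$, with the new elements existentially quantified, form a pattern true in $\hat M$ of some tuple $f(\bar a)$. This pattern is true in $M$ of $\bar a$ and thus, by faithfulness, of $f(\bar a)$. So the new elements can be replaced by elements of $M$ with all the collected atoms remaining true. Then the forbidden pattern holds in $M$, a contradiction.

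Hence, $P$ is good. By Lemma~\ref{closed}, it maps to a closed frame $M'$. We obtain two homomorphisms from $M$ to $M'$, one through $M$ and one through $\hat M$. Both preserve and reflect patterns, as $M$ is closed. If the first is regarded as an inclusion, the second is the required map.
\end{proof}

\begin{lemma}\label{orbits}
Each good marked frame has a homomorphism to a good marked frame whose automorphism group has at most $c$ orbits on states, where $c$ is the integer from Lemma~\ref{count}.
\end{lemma}
\begin{proof}
Let $s$ and $s'$ be states with the same signature in a closed frame. By Lemma~\ref{gluing}, two homomorphisms from this frame to a good frame send $s$ and $s'$, respectively, to the same state. Both reflect patterns. Thus, the map $s\mapsto s'$ is faithful.

Map the given frame to a closed frame $M_0$ by Lemma~\ref{closed}. We build closed frames $M_0\subseteq M_1\subseteq\dots$ together with a countable stock of faithful maps. Once $M_i$ is built, add to the stock the map $s\mapsto s'$ for each pair of states with the same signature in $M_i$. To obtain $M_{i+1}$, visit one map in the stock and use Lemma~\ref{extension} to extend it or its inverse to all of $M_i$. Schedule the visits so that each map is visited infinitely often, alternating between the map and its inverse.

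The limit of the chain is good. Each map in the stock grows into a bijection of the limit that preserves and reflects atoms, that is, into an automorphism. Any $c+1$ states of the limit lie in some $M_i$. By Lemma~\ref{count}, two of them have the same signature there. These two states belong to the same orbit.
\end{proof}

From now on, $k$ varies. Recall that $c$ does not depend on it.

\begin{lemma}\label{symmetric model}
For each reading $\rho$ of span $k\ge1$, there is a countable model with at most $c$ orbits and a state $r$ such that $r\nVdash[\rho]p$ and $r\Vdash[\sigma]p$ for each reading $\sigma$ of depth less than $k-1$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{orbits} to the frame from Lemma~\ref{path}, and let $r$ be the image of its root. Let $\pi(p)$ consist of the states $(u,x)$ for which there is no goal $g$ with $u\sim_x g$. Each automorphism of the marked frame preserves this set, so the model has at most $c$ orbits. The image of the path from Lemma~\ref{path} is a $\rho$-path from $r$ that ends outside $\pi(p)$. Hence, $r\nVdash[\rho]p$.

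Suppose that $r\nVdash[\sigma]p$, where $\sigma$ has depth $d$. Then a $\sigma$-path from $r$ ends in a state $(u,x)$ such that $u\sim_x g$ for a goal $g$. Thus, $g\in\cl{r}$, and $h(g)-h(r)=k$ by (G3). By (G1), $h(g)-h(r)\le d+1$. Therefore, $d\ge k-1$.
\end{proof}

Let $\Sigma$ be a set of readings of unbounded span. For any finite $\Sigma_0\subseteq\Sigma$, choose $\rho\in\Sigma$ whose span is positive and exceeds the depth of each reading in $\Sigma_0$ by at least two. Lemma~\ref{symmetric model} then supplies the model required by Lemma~\ref{pigeonhole}. This proves the following theorem.

\begin{theorem}[undefinability]\label{unbounded}
No set of readings of unbounded span is finitely expressible, even over the class of countable models.
\end{theorem}

Theorems~\ref{definability} and~\ref{unbounded} together answer the question from the introduction.

\begin{theorem}\label{main}
For any set $\Sigma$ of readings over a finite nonempty set of names, the following are equivalent:
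\begin{enumerate}
\item $\Sigma$ is finitely expressible over the class of all models,
\item the spans of the readings in $\Sigma$ are bounded,
\item there is a finite set $\Theta$ of readings such that, for each $\rho\in\Sigma$, formula $[\rho]p$ is semantically equivalent to $[\rho_1]\dots[\rho_m]p$ for some $\rho_1,\dots,\rho_m\in\Theta$.
\end{enumerate}
\end{theorem}

\section{Uniform Scope Conventions}\label{conventions}

In the readings $\mu_k$, a name is used arbitrarily far from the world in which it was looked up. One might suspect that this distance is the source of the difficulty. To test this, consider the reports ``I know that Ann knows that Ann knows \dots\ that Ann is a logician'' under the convention that each name is looked up $\lambda$ steps back, or in the initial world if fewer steps have been made. The resulting set $\Sigma_\lambda$ consists of the readings
$$(\se,t_1,\dots,t_d),\quad\text{where } d\ge 1\text{ and } t_i=n_0^{\max(i-\lambda,\,0)}.$$
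The readings in $\Sigma_0$ give the iterations of $\D_{n_0}$, and those in $\Sigma_1$ give the iterations of $\R_{n_0}$. Now let $\lambda\ge2$ and $\lambda<j<d$. The terms $t_{j-1}$, $t_j$, and $t_{j+1}$ are distinct, and the last two have level less than $j$. Thus, position $j$ is a crowded switch, and the span is at least $d-\lambda-1$. Theorem~\ref{main} yields our last result.

\begin{theorem}\label{lag}
The set $\Sigma_\lambda$ is finitely expressible over the class of all models iff $\lambda\le1$.
\end{theorem}

Among these conventions, then, de dicto and de re are the only ones available to an egocentric language with finitely many modalities.

\section{Conclusion}

For finitely many names, we have characterised the sets of readings of nested knowledge that finitely many isomorphism-invariant egocentric modalities can express. The condition is bounded span, and under it composition of readings is all that is needed. The proof of necessity allows countably infinite models. Over finite models, we have proved inexpressibility for the levels of mutual knowledge, using models with arbitrarily many agents. Whether bounded span is necessary over finite models in general remains open.

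\begin{thebibliography}{99}

\bibitem{by} I.~Ben-Yaacov. Positive model theory and compact abstract theories. {\em Journal of Mathematical Logic}, 3(1):85--118, 2003.

\bibitem{bhm} M.~Bodirsky, M.~Hils, and B.~Martin. On the scope of the universal-algebraic approach to constraint satisfaction. {\em Logical Methods in Computer Science}, 8(3), 2012. arXiv:0909.5097.

\bibitem{dh} A.~Dawar and L.~Hella. The expressive power of finitely many generalized quantifiers. {\em Information and Computation}, 123(2):172--184, 1995.

\bibitem{gabbay} D.~M. Gabbay. Expressive functional completeness in tense logic. In U.~M\"onnich, editor, {\em Aspects of Philosophical Logic}. Reidel, 1981.

\bibitem{grove} A.~J. Grove. Naming and identity in epistemic logic. Part II: A first-order logic for naming. {\em Artificial Intelligence}, 74(2):311--350, 1995.

\bibitem{gh} A.~J. Grove and J.~Y. Halpern. Naming and identity in epistemic logics. Part I: The propositional case. {\em Journal of Logic and Computation}, 3(4):345--378, 1993.

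\bibitem{kamp} H.~Kamp. {\em Tense Logic and the Theory of Linear Order}. PhD thesis, University of California, Los Angeles, 1968.

\bibitem{tsa} S.~Knight, P.~Naumov, Q.~Shi, and V.~Suntharraj. Truth set algebra: A new way to prove undefinability. arXiv:2208.04422.

\bibitem{no} P.~Naumov and A.~Ovchinnikova. De re and de dicto knowledge in egocentric setting. arXiv:2308.00001, 2023.

\bibitem{prior} A.~N. Prior. Egocentric logic. {\em No\^us}, 2(3):191--207, 1968.

\bibitem{rm} A.~Rabinovich and S.~Maoz. An infinite hierarchy of temporal logics over branching time. {\em Information and Computation}, 171(2):306--332, 2001.

\bibitem{ws} Y.~Wang and J.~Seligman. When names are not commonly known: Epistemic logic with assignments. In {\em Advances in Modal Logic}, volume~12, 2018. arXiv:1805.03852.

\bibitem{wws} Y.~Wang, Y.~Wei, and J.~Seligman. Quantifier-free epistemic term-modal logic with assignment operator. {\em Annals of Pure and Applied Logic}, 173(3):103071, 2022.

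\bibitem{yanovich} I.~Yanovich. Expressive power of ``now'' and ``then'' operators. {\em Journal of Logic, Language and Information}, 24(1):65--93, 2015.

\end{thebibliography}
\end{document}
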